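# Divergence and Spurious Fixed Points of Partition-of-Unity Schwarz Iterations in Elasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-based domain decomposition covers a large structure by copies of one training domain, solves on all of them in parallel, and glues the results with a partition of unity. The cover and the weights are chosen before the material is known. We ask whether they can be chosen to work for every elastic microstructure, and prove that they cannot, even with exact local solvers. In any dimension $d\ge2$, for every cover by sufficiently small congruent convex polytopes and every Lipschitz partition of unity, some Voronoi polycrystal of isotropic grains gives the iteration an arbitrarily large positive eigenvalue. Neither damping nor more accurate training removes this instability. On planar grids of squares with overlap below one half, we also show that every such partition of unity has, for some polycrystal, fixed points that do not solve the PDE.

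## 1. Introduction

Heterogeneous structures are expensive to simulate when they are much larger than their microstructure. Wu, Kovachki and Liu [1] address this with a learning-based domain decomposition method (L-DDM), in which one neural operator, trained on Voronoi microstructures in a square, solves every local problem. Their approximation theorem concerns the alternating Schwarz method and assumes that the exact iteration converges. Their algorithm instead iterates the parallel operator

$$\mathcal G(a,g)=\sum_{j=1}^M\phi_j\,\mathcal G_j(a,g), \tag{1}$$

where $\mathcal G_j$ is a local Dirichlet solver and $\{\phi_j\}$ is a partition of unity. They test it on a scalar equation and propose solid mechanics as an extension. Iterations of this type have since been applied to hyperelastic bodies [2] and to composites [3]. The error analysis in [3] starts from the premise that the exact iteration is a contraction.

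Since the method is meant to be reused on unseen materials, two questions arise. *Can the cover and the weights be fixed so that (1) converges for every elastic microstructure? If the iteration does settle, must its limit solve the PDE?*

Existing convergence theory has two main branches. The first uses orthogonal projections. It covers the alternating method and the uniformly damped additive method [4, 5], including the exact iteration behind the learned scheme of [6], but not spatially varying weights. The second uses a maximum principle. It covers (1) with nonnegative weights for scalar equations and M-matrices [4, 7, 8].

The discrete form of (1) is the restricted additive Schwarz method [9], and the survey [10] records the lack of a general convergence theory for it beyond the maximum principle. Convergence for elasticity is known once a coarse space adapted to the coefficient is added [11]. On the negative side, diagonal weights can combine convergent matrix splittings into a divergent one [12], and the nonoverlapping Neumann–Neumann method can fail through cross-point singularities [13]. We know of no earlier proof that (1) fails for a symmetric coercive PDE, even for one specially chosen decomposition.

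We answer both questions in the negative, for arbitrary weights.

1. Whenever the subdomains are small compared with the domain, some polycrystal makes (1) diverge as fast as we please (Theorem 1).
2. On grids of squares such as the one used in [1], some polycrystal gives (1) a whole line of fixed points (Theorem 2).

The proofs place small mechanisms on the subdomain boundaries. A mechanism can move rigidly in each of two local solutions and still be strained by their weighted average, because the weights vary across it. It then amplifies this artificial strain. The idea of building linkages from high-contrast elastic phases comes from the theory of composites [14, 15].

Section 2 states the results, Section 3 describes the mechanisms, and Section 4 discusses consequences and limitations. The proofs are in the appendices.

## 2. Problem Formulation and Theory

### 2.1. Elastic Dirichlet Problem

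Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Fix an isotropic elasticity tensor $\mathbb C$, positive definite on symmetric matrices, and write $|\varepsilon|^2=\mathbb C\varepsilon:\varepsilon$.

A *microstructure* is a scalar function $a\in L^\infty(\Omega)$ with positive essential infimum. It is *Voronoi* if it is constant on each cell of a finite Voronoi tessellation with centres in $\Omega$. All grains are thus isotropic, with a common Poisson ratio. For $g\in H^1(\Omega;\mathbb R^d)$, let $u$ be the unique solution of

$$-\nabla\cdot\big(a\,\mathbb C\varepsilon(u)\big)=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega, \tag{2}$$

where $\varepsilon(u)$ is the symmetric gradient.

We set $V=H^1_0(\Omega;\mathbb R^d)$, extend its elements by zero, and write $\|\cdot\|$ for $H^1$ norms. Let
$$A_a(v,w)=\int_\Omega a\,\mathbb C\varepsilon(v):\varepsilon(w),\qquad A_a(v)=A_a(v,v).$$
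A field is *rigid* on an open set if its strain vanishes there.

### 2.2. Additive Schwarz Method

Let $\Omega=\bigcup_{j=1}^M\Omega_j$, where the $\Omega_j$ are open convex polytopes, none contained in another. Distinct congruent copies of one convex polytope have this property. A *partition of unity* is a family of Lipschitz functions on $\bar\Omega$ with $\sum_j\phi_j=1$ and $\phi_j=0$ on $\Omega\setminus\Omega_j$. We allow the weights to change sign.

Let $V_j=H^1_0(\Omega_j;\mathbb R^d)$, and let $\mathcal G_j(a,g)=H_jg$ be the minimizer of $A_a$ over $g+V_j$. Since $H_ju=u$,
$$\mathcal G(a,g)-u=E_a(g-u),\qquad E_a=\sum_j\phi_jH_j:V\to V.$$

**Definition 1.** We write $j\to k$ if the tangential gradient of $\phi_k$ is nonzero on a subset of $\partial\Omega_j\cap\Omega$ of positive surface measure. A *switching cycle* is a cycle $j_1\to\dots\to j_m\to j_1$.

Such cycles cannot be avoided on large domains.

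**Lemma 1.** *If $\Omega$ contains a closed ball of radius $\frac32\max_j\operatorname{diam}\Omega_j$, then every partition of unity has a switching cycle.*

### 2.3. Divergence and Spurious Fixed Points

**Theorem 1.** *Suppose that the partition of unity has a switching cycle. For every $\Lambda>1$ there is a Voronoi microstructure $a$ such that $E_a$ has an algebraically simple real eigenvalue $\lambda>\Lambda$.*

The proof is in Appendix B. By Lemma 2 below, the conclusion survives small changes of the cell centres and values. Also, $E_a$ is unchanged when $a$ is multiplied by a constant. For a suitable number of cells, divergence therefore has positive probability under the sampling law of [1], with uniform centres and values uniform on $[0,10]$.

For the second result, a *grid* is an $m_1\times m_2$ array of unit squares in which neighbours overlap by a width $\delta\in(0,\frac12)$. The large square experiment of [1] has $m_1=m_2=10$ and $\delta=0.3125$.

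**Theorem 2.** *Consider a grid with $m_1,m_2\ge2$ and any partition of unity. There is $\lambda_*>1$ such that every $\lambda\in[1,\lambda_*)$ is an eigenvalue of $E_a$ for some Voronoi microstructure $a$. For the standard piecewise bilinear partition of unity one can take*
$$\lambda_*=\frac{1+\sqrt5}{2}.$$

The proof is in Appendix C. Taking $\lambda=1$ gives a microstructure and a field $0\ne e\in V$ such that, for every boundary datum,
$$\mathcal G(a,u+te)=u+te\qquad\text{for all }t\in\mathbb R .$$
The fixed point equation is then not equivalent to (2). This also affects Krylov or Anderson acceleration of (1), since the residual vanishes on the whole line.

The condition $m_1,m_2\ge2$ is necessary. In a single row, each interface receives its data from one neighbour. The local solutions then form two interleaved runs of the alternating method for the union of the odd squares and the union of the even squares, and these converge [4]. Hence *the iteration on a grid converges for all microstructures and initial guesses if and only if the grid is a single row or column.*

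### 2.4. Neural Operator Approximation

An accurate surrogate inherits the instability.

**Corollary 1.** *Let $\lambda>1$ be an eigenvalue of $E_a$. There is $\zeta\in V^*$ of norm one with the following property. Let $\theta>0$, let $\hat{\mathcal G}:u+V\to u+V$ be any map, and set*
$$u^{(n+1)}=(1-\theta)u^{(n)}+\theta\,\hat{\mathcal G}(u^{(n)}),\qquad u^{(0)}\in u+V .$$
*If $\|\hat{\mathcal G}(u^{(k)})-\mathcal G(a,u^{(k)})\|\le\nu$ for all $k<n$, then*
$$\|u^{(n)}-u\|\ge\big(1+\theta(\lambda-1)\big)^n\Big(|\zeta(u^{(0)}-u)|-\frac{\nu}{\lambda-1}\Big).$$

*Proof.* The operator $E_a$ is compact by Lemma 2, so we can choose $\zeta$ with $\zeta\circ E_a=\lambda\zeta$. The numbers $z_k=|\zeta(u^{(k)}-u)|$ satisfy $z_{k+1}\ge(1+\theta(\lambda-1))z_k-\theta\nu$. Subtract $\nu/(\lambda-1)$ from both sides and iterate. ∎

Improving the surrogate thus lowers the size of the initial error for which growth is guaranteed.

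## 3. Local Mechanisms

### 3.1. Ideal Microstructures

It is convenient to compute with infinite contrast. The next two lemmas justify this.

**Lemma 2.** *The operator $E_a$ is compact. If $a_n\to a$ almost everywhere, with uniform positive upper and lower bounds, then $E_{a_n}\to E_a$ in operator norm.*

In particular, averaging $a$ over the Voronoi cells of a fine cubic lattice approximates $E_a$ in norm.

**Definition 2.** An *ideal microstructure* consists of a background microstructure $b$, a stiff phase $0\le c\in L^\infty(\Omega)$, and an open rigid set $R\subset\Omega$ whose closure meets no $\partial\Omega_j$. With
$$X_j=\{v\in V_j: v\text{ is rigid on }R\},\qquad N_j=\{v\in X_j:A_c(v)=0\},$$
we require that, for some $C$ and all $j$,
$$\operatorname{dist}(v,N_j)^2\le C A_c(v),\qquad v\in X_j. \tag{3}$$
To define $H_j^*e$, minimize $A_c$ over the fields in $e+V_j$ that are rigid on $R\cap\Omega_j$, and then minimize $A_b$ among these minimizers. Set $E^*=\sum_j\phi_jH_j^*$.

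**Lemma 3.** *The operator $E^*$ is well defined, and is a norm limit of operators $E_a$ with $a$ Voronoi.*

### 3.2. The Toggle

Let $U\subset\Omega$ be a ball centred on a hyperplane $\Pi$ with unit normal $n$, and let $U^+$ be the half into which $n$ points. Take distinct points $x^\pm\in\Pi$ very close to the centre. Let $\tau$ be the unit vector from $x^-$ to $x^+$. Use coordinates whose first two axes are $\tau,n$ and in which $x^\pm=\pm L\tau$.

For $0<\eta<L/10$ and $|h|<\eta/2$, put
$$p^\pm=(\pm L,2\eta),\qquad q=(0,2\eta+h).$$
The *toggle* consists of four triangles.

- The two *feet* have apex $p^\pm$ and base $(\pm L-2\eta,\pm L+2\eta)\times\{0\}$. We call the base the *sole*, and the part above height $\eta$ the *tip*.
- The two *links* $T^\pm$ have vertices $p^\pm$, $q$ and $(\pm L/2,L)$.

If $d>2$, we multiply these sets by $(-\eta,\eta)^{d-2}$. The tips and links form a chain of four bodies with hinges at $p^-,q,p^+$.

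Let $\rho_p(x)=(p_2-x_2)\tau+(x_1-p_1)n$ be the infinitesimal rotation about $p$. If an $H^1$ field is rigid on the four bodies, the motions of consecutive bodies agree along their hinge. Otherwise, integration over small circles around the hinge would make its Dirichlet integral diverge logarithmically. The four motions are therefore

$$r,\qquad r+\alpha_1\rho_{p^-},\qquad r+\alpha_1\rho_{p^-}+\alpha_2\rho_q,\qquad r+\alpha_1\rho_{p^-}+\alpha_2\rho_q+\alpha_3\rho_{p^+}, \tag{4}$$

with $r$ a rigid motion and $\alpha\in\mathbb R^3$. Conversely, the bodies are separated by positive angles at the hinges. So (4) extends to a Lipschitz field with compact support in $U^+$, with bounds uniform in $h$.

The amplification comes from the identity
$$\rho_{p^-}-2\rho_q+\rho_{p^+}=-2h\tau . \tag{5}$$
Pulling the tips apart by a unit distance turns the links by an angle of order $1/h$.

Let $Y$ be the space of $H^1$ fields $f$ on the feet that are rigid on the tips, and whose two tip motions differ by an element of $\operatorname{span}\{\rho_{p^-},\rho_{p^+},\tau\}$. By (4) and (5), every field that is rigid on the four bodies restricts to an element of $Y$. The coefficient of $\tau$ in the difference is the *stretch*
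$$\sigma(f)=\tau\cdot\big(f(p^+)-f(p^-)\big).$$

For an $H^1$ field $e$, let $f_e$ minimize $\int|\varepsilon(f)|^2$ over those $f\in Y$ that equal $e$ on the soles. Set $\ell(e)=\sigma(f_e)$. By Korn's inequality, $\ell$ is a bounded linear functional of the trace of $e$ on the soles. Neither $Y$ nor $\ell$ depends on $h$.

**Lemma 4.**

*(i) For a fixed Lipschitz field $w$, we have $\ell(w)=\tau\cdot(w(x^+)-w(x^-))+O(\eta)$ as $\eta\to0$.*

*Now fix $\eta$.*

*(ii) A field $v\in H^1(U)$ that is rigid on the feet and links at $h=0$ is the $H^1$ limit, as $h\to0$, of fields $v_h\in v+H^1_0(U)$ that are rigid on the feet and links at $h$. If $v$ vanishes on the toggle, one can take $v_h\in v+H^1_0(U^+)$ vanishing on the toggle.*

*(iii) There are fields $\omega_h\in H^1_0(U^+)$ realizing (4) with $r=0$ and $\alpha=(1,-2,1)$, with $\omega_h\to\omega_0$, such that the following holds. If $h\ne0$, $e\in V$, and $f\in Y$ equals $e$ on the soles, then some $v\in e+H^1_0(U^+)$ equals $f$ on the feet, is rigid on the links, and satisfies*
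$$\Big\|v+\frac{\sigma(f)}{2h}\,\omega_h\Big\|\le C\big(\|e\|+\|f\|\big),$$
*with $C$ independent of $h$.*

### 3.3. The Bracket

On a grid, a single bent bar suffices. Relabel four squares around a cross point as
$$\Omega_0=(\delta-1,\delta)^2,\quad \Omega_1=(0,1)\times(\delta-1,\delta),\quad \Omega_2=(\delta-1,\delta)\times(0,1),\quad \Omega_3=(0,1)^2 .$$
The functions
$$f_1(t)=\phi_1(t,0),\qquad f_2(s)=\phi_2(0,s)$$
equal $0$ at $0$ and $1$ at $\delta$. In particular $1\to2\to1$, so Theorem 1 also applies to these grids.

For $s,t\in(0,\delta)$ and small $\eta$, the *bracket* $\mathcal B$ is the L-shaped bar
$$\big((0,t+\eta)\times(s-\eta,s+\eta)\big)\cup\big((t-\eta,t+\eta)\times(0,s+\eta)\big).$$
Its *soles* are its two end segments, centred at $P_1=(0,s)\in\partial\Omega_1$ and $P_2=(t,0)\in\partial\Omega_2$. Its *feet* are the squares $F_i=\mathcal B\cap\{x_i<2\eta\}$, and its rigid part is $R=\mathcal B\cap\{x_1>\eta,\ x_2>\eta\}$.

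Multiplying a normal displacement of a sole by a varying weight tilts the sole. The bar turns this tilt into a normal displacement of the other sole. Appendix C shows that, as $\eta\to0$, this feedback produces the eigenvalue

$$\lambda_+=\frac{\sqrt\xi+\sqrt{\xi+4\mu}}{2},\qquad \mu=f_1(t)f_2(s),\quad \xi=st\,f_1'(t)f_2'(s). \tag{6}$$

For bilinear weights, $\xi=\mu=st/\delta^2$, which accounts for the golden ratio.

## 4. Concluding remarks

The failures above are caused by the gluing step. For the same covers and materials, $V=\sum_jV_j$, so the alternating method and the additive method with small uniform damping both converge [4, 5]. Either can use the same local solver. Spurious fixed points can also be detected: if $H_jv=v$ for every $j$, then $v$ solves (2). A stopping rule should therefore monitor the disagreement between local solutions as well as the successive error.

Our results are worst-case statements at the continuous level. We have not estimated the contrast or the number of grains required, and both may be large. We have not decided whether a homogeneous material can diverge on a grid, or whether Theorem 2 extends to every switching cycle. The experiments of [1] concern a scalar equation with a maximum principle and are not called into question.

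## Appendix A. Approximation of Ideal Microstructures

**Proof of Lemma 1.** Let $\Delta=\max_j\operatorname{diam}\Omega_j$, and let $B$ be the concentric closed ball of radius $\Delta/2$. Suppose that $\Omega_j$ meets $B$. Then $\bar\Omega_j\subset\Omega$. An open set containing $B$ has diameter greater than $\Delta$, so there is a point $x\in B\cap\partial\Omega_j$.

Choose $k$ with $\phi_k(x)\neq0$. Then $k\ne j$, and $\Omega_k$ meets $B$. By convexity, $\partial\Omega_j\not\subset\Omega_k$. Hence $\phi_k$ is not constant on the connected surface $\partial\Omega_j$, and $j\to k$. Repeating this step produces a cycle. ∎

**Proof of Lemma 2.** Let $\chi$ be Lipschitz and vanish on $\Omega\setminus\Omega_j$. Let $e\in V$ and $w=H_je$. Then $\chi^2w\in V_j$, so $A_a(w,\chi^2w)=0$. Expanding gives the Caccioppoli identity
$$A_a(\chi w)=\int_\Omega a\,|w\odot\nabla\chi|^2, \tag{7}$$
where $\odot$ is the symmetrized tensor product. By Korn's inequality and Rellich's theorem, $\chi H_j$ is compact. Hence so is $E_a$.

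Now let $e_n\rightharpoonup e$ in $V$, and let $w_n$ be the local solution for $(a_n,e_n)$. This sequence is bounded, and its weak limit points solve the local problem for $(a,e)$. So $w_n\to w$ weakly in $V$ and strongly in $L^2$. By (7), $A_{a_n}(\phi_jw_n)\to A_a(\phi_jw)$. Expanding the square then gives $A_{a_n}(\phi_jw_n-\phi_jw)\to0$.

Since $E_a$ is compact, $(E_{a_n}-E_a)e_n\to0$. This holds for every weakly convergent sequence and along every subsequence, which proves norm convergence. ∎

**Proof of Lemma 3.** We take $a=b+\kappa c+\kappa'\mathbf 1_R$ and let first $\kappa'$ and then $\kappa$ tend to infinity. Fix $j$, and choose $\chi\in C_c^\infty(\Omega_j)$ equal to one near $\bar R\cap\Omega_j$.

**Step 1.** Let $A=A_{b+\kappa c}$, and let $w=H_je$ be the local solution for $\kappa'=0$. Let $K\ge0$ be the operator on $(V_j,A)$ that represents $A_{\mathbf 1_R}$. Substitution in the variational equation shows that the local solution for $\kappa'>0$ is
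$$(1-\chi)w+(I+\kappa'K)^{-1}(\chi w).$$
The resolvent converges strongly to the orthogonal projection onto $\ker K=X_j$. Since $\chi H_j$ is compact, the local solution operators converge in norm. The limit maps $e$ to the minimizer of $A$ over $\tilde e+X_j$, where $\tilde e=(1-\chi)e$.

**Step 2.** Split $X_j=N_j\oplus X_j'$ orthogonally for $A_b$. The minimizer from Step 1 is $\tilde e-z+z_\kappa$, where $z$ is the $A_b$-projection of $\tilde e$ onto $N_j$, and $z_\kappa\in X_j'$ solves
$$(A_c+\kappa^{-1}A_b)(\tilde e+z_\kappa,v)=0,\qquad v\in X_j' .$$
By (3), $A_c$ is coercive on $X_j'$. The maps $e\mapsto z_\kappa$ therefore converge in norm, and the limit of $\tilde e-z+z_\kappa$ is $H_j^*e$. Finally, Lemma 2 lets us replace $a$ by a Voronoi microstructure. ∎

**Proof of Lemma 4.**

**Step 1.** Put $\sigma_0=\tau\cdot(w(x^+)-w(x^-))$. There is a rigid motion $r$ with $r(x^-)=w(x^-)$ and $r(x^+)=w(x^+)-\sigma_0\tau$. Let $f^0\in Y$ equal $r$ on the first foot and $r+\sigma_0\tau$ on the second. Then $\sigma(f^0)=\sigma_0$.

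On the feet, $w-f^0$ is $O(\eta)$ and has bounded gradient. So the competitor $f^0+(1-x_2/\eta)_+(w-f^0)$ has energy $O(\eta^d)$. After each foot is rescaled to unit size, the strain of $f_w-f^0$ and its trace on the sole are both $O(\eta)$ in $L^2$. By Korn's inequality, its rigid motion on the tip is $O(\eta)$ there. This proves (i).

**Step 2.** Choose a Lipschitz function $\chi$ with compact support in $U^+$ that vanishes on the feet. On each link at $h=0$, let it be affine in $(x_1,x_2)$, with value one at $q$ and zero at the other two vertices. For small $h$, the map $\Phi_h=\mathrm{id}+h\chi n$ is bi-Lipschitz and carries the toggle at $0$ to the toggle at $h$. Moreover, $v\circ\Phi_h^{-1}\to v$ in $H^1$.

Suppose that $v$ realizes (4) at $h=0$. On the four bodies, $v\circ\Phi_h^{-1}$ differs from the motion (4) with the same $r$ and $\alpha$ by a function of Lipschitz norm $O(h)$. We correct it by a Lipschitz extension of this difference. Using whole feet in place of tips, and a correction supported in $U$, proves (ii). No correction is needed if $v$ vanishes on the toggle.

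By (5), we can choose $\omega_0$ to vanish on the feet. The same construction, with a correction supported in $U^+$, gives $\omega_h\to\omega_0$ with
$$\|\omega_h\|_{H^1(\text{feet})}=O(h),\qquad \sigma(\omega_h)=-2h. \tag{8}$$
For $h$ bounded away from zero, any uniformly Lipschitz realization will do.

**Step 3.** In (iii), suppose first that $\sigma(f)=0$. The tip motions of $f$ then extend to a motion (4) with $\alpha_2=0$ and parameters bounded by $C\|f\|$. Realize it by a Lipschitz field $w$ with compact support in $U^+$.

The box $D=(-2L,2L)\times(\eta,2L)\times(-L,L)^{d-2}$ contains the tips and links. Consider the function equal to $f-w$ on the feet, to $0$ on $D$, and to $e$ outside $U^+$. It belongs to $H^1$ of a Lipschitz open set that does not depend on $h$. Extending it and adding $w$ gives the required $v$.

In general, apply this case to $f+\frac{\sigma(f)}{2h}\omega_h$. By (8), this field has zero stretch and norm at most $C\|f\|$. Then subtract $\frac{\sigma(f)}{2h}\omega_h$. ∎

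## Appendix B. Divergence of the Schwarz Method

We use the standard fact that an isolated, algebraically simple real eigenvalue of a real operator stays simple and real under small real perturbations in norm.

**Proof of Theorem 1.** Let $j_1\to\dots\to j_m\to j_1$ be a switching cycle, with indices taken modulo $m$. Since $\phi_j=0$ on $\partial\Omega_j\cap\Omega$, we have $m\ge2$.

**Step 1 (placing the toggles).** Choose distinct points $y_i\in\partial\Omega_{j_i}\cap\Omega$ at which $\phi_{j_{i+1}}$ has a nonzero tangential gradient. We may require that $y_i$ lies on only one of the hyperplanes spanned by facets of subdomains. Call this hyperplane $\Pi_i$.

Take small balls $U_i$ centred at the $y_i$, with disjoint closures. Each $\Omega_j\cap U_i$ is empty, all of $U_i$, or a half-ball. Put
$$U_i^+=U_i\cap\Omega_{j_i},\qquad J_i=\{j:\Omega_j\cap U_i=U_i^+\}.$$
The function $\phi_{j_{i+1}}$ does not vanish identically on $\Pi_i\cap U_i$. Hence $\bar U_i\subset\Omega_{j_{i+1}}$, after shrinking the ball. Since $\Pi_{i+1}$ supports the convex set $\Omega_{j_{i+1}}$, it follows that $\Pi_i\ne\Pi_{i+1}$.

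Choose $x_i^\pm\in\Pi_i$ near $y_i$ with $\phi_{j_{i+1}}(x_i^+)\ne\phi_{j_{i+1}}(x_i^-)$. This is an open condition. Let $\tilde\rho_i$ be the rotation about $x_i^-$ in the plane of $\tau_i,n_i$. We claim that a small perturbation of the points also achieves
$$\tau_i\cdot\tilde\rho_{i+1}(x_i^-)\ne0\qquad\text{for all }i. \tag{9}$$

After multiplication by $|x_i^+-x_i^-|\,|x_{i+1}^+-x_{i+1}^-|$, the left side is a polynomial in the points. It suffices to show that this polynomial is not identically zero. If it were, fix $x^\pm_{i+1}$ with $x^-_{i+1}\notin\Pi_i$. Then $\tilde\rho_{i+1}(x)$ would be normal to $\Pi_i$ for every $x\in\Pi_i$. It is also orthogonal to $x-x_{i+1}^-$, so it would vanish on $\Pi_i$. This is impossible for a nonzero rigid motion.

Place a toggle on each pair $x_i^\pm$, with functional $\ell_i$. Let $\rho_i$ be the rotation about its hinge $p^-$, so that $\rho_i=\tilde\rho_i+O(\eta)$. The $\tau_i$-component of a rigid motion is the same at $x_i^+$ and $x_i^-$. By (9) and Lemma 4(i), we can therefore fix $\eta$ so small that
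$$\ell_i(\phi_{j_{i+1}}\rho_{i+1})\ne0\qquad\text{for all }i. \tag{10}$$

**Step 2 (the leading term).** Give toggle $i$ a parameter $h_i\neq0$, and write $h=(h_1,\dots,h_m)$. Let $R$ be the union of all tips and links, let $c$ be the indicator of the feet, and let $b$ be any microstructure.

By (5), the three hinge rotations of a toggle are linearly independent. So $N_j=N_j(h)$ consists of the fields in $V_j$ that

- vanish on toggle $i$ whenever $j\in J_i$;
- are rigid on the feet and links of toggle $i$ whenever $U_i\subset\Omega_j$.

We define $N_j(0)$ by this same description.

To check (3), let $v\in X_j$. We construct, one toggle at a time, a field $v'\in X_j$ with the same strain as $v$ on the feet and with $\|v'\|^2\le C_hA_c(v)$. If $j\in J_i$, then $v$ vanishes on the soles, and we use Korn's inequality and Lemma 4(iii) with $e=0$. If $U_i\subset\Omega_j$, we subtract from $v$ on each foot the motion of its tip, and apply Korn's inequality. We then extend by zero on the box $D$, and from there to $H_0^1(U_i)$. The sum $v'$ of these fields satisfies $v-v'\in N_j$, which proves (3).

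Now let $e\in V$. In each $U_i^+$ with $j\in J_i$, modify $e$ by Lemma 4(iii) with $f=f_e$. In each $U_i\subset\Omega_j$, cut $e$ off so that it vanishes on the toggle. The result $v_j$ minimizes $A_c$ in Definition 2. Hence $H_j^*e=\mathsf P_j(h)v_j$, where $\mathsf P_j(h)$ is the $A_b$-orthogonal projection of $V$ onto $N_j(h)^\perp$. It follows that

$$E^*=-\sum_{i=1}^m\frac1{2h_i}\,\psi_i(h)\,\ell_i+O(1),\qquad \psi_i(h)=\sum_{j\in J_i}\phi_j\,\mathsf P_j(h)\,\omega_{i,h_i}. \tag{11}$$

For fixed $b$, the remainder is bounded in operator norm uniformly in $h$.

As $h\to0$, weak limits of elements of $N_j(h)$ lie in $N_j(0)$. By Lemma 4(ii), every element of $N_j(0)$ is a strong limit of such elements. Therefore $\mathsf P_j(h)\to\mathsf P_j(0)$ strongly, and $\psi_i(h)\to\psi_i(0)$. Define the $m\times m$ matrix
$$Q_{ii'}(b)=\ell_i(\psi_{i'}(0)).$$

**Step 3 (closing the loop).** We show that some $b$ has $Q_{i,i+1}(b)\ne0$ for all $i$. Each entry comes from coercive linear problems whose forms are linear in $b$. It is thus a real-analytic function on the open convex set of microstructures in $L^\infty$. So it suffices to treat one $i$ at a time.

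Put $k=j_{i+1}$, $\omega=\omega_{i+1,0}$ and $\rho=\rho_{i+1}$. No subdomain contains another, and the balls are small. We can therefore choose connected Lipschitz open sets $Z\subset Z'\Subset\Omega_k$ as follows.

- The set $Z$ contains $U_i$ and stays away from the other balls. For each $j\ne k$, it contains a point outside $\bar\Omega_j$.
- The set $Z'$ is $Z$ together with a tube that ends inside the link $T^-$ of toggle $i+1$. The tube stays away from the hinges and other bodies of that toggle, and from all toggles other than $i$ and $i+1$.

Take $b=1+\kappa\mathbf 1_{Z'}+\kappa^2\mathbf 1_Z$ with $\kappa\ge1$. For $j\in J_{i+1}$, the field $w_j=\mathsf P_j(0)\omega$ minimizes $A_b$ over $\omega+N_j(0)$.

If $j\ne k$, comparison with $\omega$, which vanishes on $Z$, gives $\int_Z|\varepsilon(w_j)|^2\le C/\kappa$. Also, $w_j=0$ on the nonempty open set $Z\setminus\bar\Omega_j$. By Korn's inequality, $w_j\to0$ in $H^1(Z)$ as $\kappa\to\infty$.

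If $j=k$, compare with $\omega+\chi(\rho-\omega)$, where the cutoff $\chi$ equals one on $Z'$ and is supported close to it. This field is admissible because $\omega=\rho$ on $T^-$, and it is rigid on $Z'$. Hence $\int_{Z'}|\varepsilon(w_k)|^2\le C/\kappa$. Since $w_k=\rho$ on $Z'\cap T^-$, we obtain $w_k\to\rho$ in $H^1(Z')$.

Thus $Q_{i,i+1}(b)\to\ell_i(\phi_k\rho)$, which is nonzero by (10).

**Step 4 (the eigenvalue).** Fix a background $b$ with all $Q_{i,i+1}(b)\neq0$. The directed graph of the nonzero entries of $Q$ has a cycle. Take a shortest one. It has no chords, so the corresponding principal submatrix is a weighted cyclic permutation matrix.

Choose real numbers $s_i$, zero off this cycle, so that the weights of $\operatorname{diag}(s)Q$ along the cycle have product one. Then $1$ is a simple eigenvalue of $\operatorname{diag}(s)Q$. After a small perturbation, all $s_i$ are nonzero and there is still a simple eigenvalue $\lambda_0>0$.

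Set $h_i=-t/(2s_i)$. By (11), as $t\downarrow0$,
$$tE^*\longrightarrow\sum_is_i\,\psi_i(0)\,\ell_i\qquad\text{in norm}.$$
The limit has the same nonzero eigenvalues as $\operatorname{diag}(s)Q$, with the same algebraic multiplicities. So $E^*$ has a simple real eigenvalue $(\lambda_0+o(1))/t$. Fix $t$ so that this exceeds $\Lambda$, and apply Lemma 3. ∎

## Appendix C. Spurious Fixed Points

We use the following consequence of the Leray–Schauder index formula [16, §8]. Consider a norm-continuous path of real compact operators, none of which has $\lambda>0$ as an eigenvalue. Then the number of eigenvalues in $(\lambda,\infty)$, counted with algebraic multiplicity, has constant parity along the path. To apply this, we must control the rest of the spectrum, which we do with a graded background.

**Proof of Theorem 2.** We use the notation of Section 3.3.

**Step 1 (placing the bracket).** We find points of differentiability $s,t$ such that, in (6),
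$$0<\mu<1,\qquad \xi>(1-\mu)^2. \tag{12}$$
These conditions imply $\lambda_+>1$.

Let $s_n$ be the first point at which $f_2=1-2^{-n}$. There is $s\in(s_n,s_{n+1})$ with
$$1-2^{-n}\le f_2(s)<1,\qquad f_2'(s)\ge\frac{2^{-n-1}}{s_{n+1}-s_n}.$$
Choose $t$ in the same way for $f_1$. Since $s\ge s_1>0$ and $s_{n+1}-s_n\to0$, and likewise for $t$, we have $4^n\xi\to\infty$. On the other hand, $(1-\mu)^2\le4^{1-n}$. So (12) holds for large $n$, and we take $\lambda_*=\lambda_+$.

For bilinear weights, letting $s,t\uparrow\delta$ gives (12) and $\lambda_+\uparrow(1+\sqrt5)/2$. In both cases, it remains to show that each $\lambda\in[1,\lambda_+)$ is attained.

**Step 2 (a graded background).** Let $O=(-\delta',\delta-\delta')^2$, where $\delta'>0$ is so small that $s,t<\delta-\delta'$ and $\bar O$ meets only $\Omega_0,\dots,\Omega_3$. Then $\bar O\subset\Omega_0$, and $\bar{\mathcal B}\subset O$ for small $\eta$. Let $x_0$ be the centre of $O$, and put
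$$b(x)=\exp(\beta|x-x_0|_\infty).$$

We claim that, for $\Sigma=\Omega$ and for $\Sigma=\Omega\setminus\bar O$,
$$\int_\Sigma b\,|v|^2\le C\beta^{-2}\int_\Sigma b\,|\varepsilon(v)|^2,\qquad v\in V. \tag{13}$$
For a scalar function $w$ on $[0,\infty)$ with bounded support, integration by parts and the Cauchy–Schwarz inequality give
$$\int_0^\infty e^{\beta y}w^2\,dy\le4\beta^{-2}\int_0^\infty e^{\beta y}(w')^2\,dy.$$
Centre the coordinates at $x_0$. Each sector $\{x_1>\max(r,|x_2|)\}$, $r\ge0$, is a union of half-lines in either direction $\gamma=(1,\pm1)$. Along them, the derivative of $v\cdot\gamma$ is $\gamma\cdot\varepsilon(v)\gamma$. Applying the scalar inequality for both directions, and likewise in the other three sectors, proves (13).

By (7) and (13), the norm of $E_b$ in the $A_b$-norm is at most $C/\beta$. Here $C$ depends only on $\mathbb C$ and the partition of unity. Fix $\beta$ with $C/\beta\le\frac12$.

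**Step 3 (isolating the bracket).** Take the ideal microstructure with background $b$, with the rigid set $R$ of the bracket, and with
$$c=\mathbf 1_{F_1\cup F_2}+b\,\mathbf 1_{\Omega\setminus O}.$$

Condition (3) follows from Korn's inequality and extension from the complement of $(O\cap\Omega_j)\setminus\bar{\mathcal B}$, which is a Lipschitz set. For $j=0$, the bracket is a separate component of this complement, and we first subtract a rigid motion on it.

The bracket is at positive distance from $\Omega\setminus O$, so $A_c$ is minimized separately on these two sets. Define
$$W_1=\{v\in V:v=0\text{ outside }O\},\qquad W_2=\{v\in W_1:v=0\text{ on }\mathcal B\}.$$

On $\Omega\setminus O$, the field $H_j^*e$ minimizes $\int_{\Omega\setminus O}b|\varepsilon(\cdot)|^2$ over $e+V_j$. Hence $W_1$ is invariant under $E^*$, and (7) holds with all integrals restricted to $\Omega\setminus O$. By (13), the operator induced on $V/W_1$ has spectral radius at most $\frac12$.

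Since $W_1\subset V_0$, we have $H_0^*=0$ on $W_1$. For $j\ne0$ we have $N_j=V_j\cap W_2$, and for $e\in W_2$ the field $H_j^*e$ minimizes $A_b$ over $e+N_j$. Hence $W_2$ is invariant and (7) holds on it. By (13), the spectral radius on $W_2$ is also at most $\frac12$.

The eigenvalues of $E^*$ of modulus greater than $\frac12$ are therefore those of the operator induced on $W_1/W_2\cong H^1(\mathcal B;\mathbb R^2)$, with the same algebraic multiplicities.

**Step 4 (the spectrum on the bracket).** For data $w$ on sole $i$, minimize $\int_{F_i}|\varepsilon(\cdot)|^2$ over the fields that take these data and are rigid on $F_i\cap R$. Let $\mathsf R_iw$ be the resulting rigid motion.

Let $e\in W_1$. The restriction of $E^*e$ to $\mathcal B$ depends only on the traces of $e$ on the two soles. In $\Omega_i$, for $i=1,2$, only sole $i$ is clamped, so the other foot moves rigidly by $\mathsf R_ie$. Recall that $H_0^*e=0$, and that $\phi_i=\phi_3=0$ on sole $i$. Thus
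$$E^*e=f_2\,\mathsf R_2e\ \text{ on sole }1,\qquad E^*e=f_1\,\mathsf R_1e\ \text{ on sole }2 .$$
Exchanging the factors of a product preserves nonzero eigenvalues and their multiplicities. The nonzero spectrum on $W_1/W_2$ is therefore that of the map on pairs of rigid motions
$$(r,r')\longmapsto\big(\mathsf R_1(f_2r'),\ \mathsf R_2(f_1r)\big). \tag{14}$$

We compute its limit as $\eta\to0$. Let $w$ be Lipschitz along $\{x_1=0\}$ and differentiable at $P_1$. On the sole rescaled to $y\in(-1,1)$, it equals $w(P_1)+\eta y\,\partial_2w(P_1)$ plus a remainder. The remainder is $o(\eta)$ uniformly and $O(\eta)$ in Lipschitz norm, hence $o(\eta)$ in $H^{1/2}$.

The rescaled problem does not depend on $\eta$ and reproduces rigid motions. The datum $(y,0)$ is the trace of a rotation. The datum $(0,y)$ produces no rotation, by mirror symmetry. With $\rho_P(x)=(x-P)^\perp$ and $(z_1,z_2)^\perp=(-z_2,z_1)$, it follows that
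$$\mathsf R_1w\to w(P_1)-\partial_2w_1(P_1)\,\rho_{P_1}.$$
In the same way, $\mathsf R_2w\to w(P_2)+\partial_1w_2(P_2)\,\rho_{P_2}$.

So (14) converges to $(r,r')\mapsto(\mathsf M_1r',\mathsf M_2r)$, where, for $r=(r_1,r_2)$,
$$\mathsf M_1r=f_2(s)\,r-f_2'(s)\,r_1(P_1)\,\rho_{P_1},\qquad \mathsf M_2r=f_1(t)\,r+f_1'(t)\,r_2(P_2)\,\rho_{P_2}.$$
We have $\rho_{P_2}(P_1)=(-s,-t)$ and $\rho_{P_1}(P_2)=(s,t)$. On the invariant plane with basis $\rho_{P_1},\rho_{P_2}$, therefore,
$$\mathsf M_1=\begin{pmatrix}f_2&sf_2'\\0&f_2\end{pmatrix},\qquad \mathsf M_2=\begin{pmatrix}f_1&0\\tf_1'&f_1\end{pmatrix}.$$
Their product has trace $2\mu+\xi$ and determinant $\mu^2$. On the one-dimensional quotient, it acts as $\mu$. The limit of (14) thus has characteristic polynomial
$$\det(z^2-\mathsf M_1\mathsf M_2)=(z^2-\mu)\big((z^2-\mu)^2-\xi z^2\big).$$
Its roots are $\pm\lambda_+$, $\pm\mu/\lambda_+$ and $\pm\sqrt\mu$. By (12), only the simple roots $\pm\lambda_+$ lie outside the open unit disc.

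**Step 5 (parity).** Fix $\lambda\in[1,\lambda_+)$. By Steps 3 and 4, for small $\eta$ the operator $E^*$ has exactly two eigenvalues outside the open unit disc. They are simple and real. One is negative and the other exceeds $\lambda$. By Lemma 3, the same holds for $E_a$ with some microstructure $a$. By Step 2, $E_b$ has no eigenvalue outside the open unit disc.

By Lemma 2, both statements remain true when $a$ and $b$ are replaced by their averages $\bar a$ and $\bar b$ on one sufficiently fine Voronoi tessellation. The segment from $\bar b$ to $\bar a$ consists of Voronoi microstructures and gives a norm-continuous path of compact operators. The number of eigenvalues in $(\lambda,\infty)$ is zero at one end and one at the other. Hence $\lambda$ is an eigenvalue at some point of the segment. ∎
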